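\documentclass{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\HB}{\hfill{$\Box$}\medskip}

\title{The H-index can be manipulated almost blindly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Keijzer and Apt showed that a researcher who knows her citation counts can efficiently raise her H-index by merging articles, whenever this is possible. We determine how much of this survives when the counts are hidden and she can only try out a set of merges and read off the resulting H-index. We work in their model: there are $n$ articles, each cited at least once, and counts add up under merging. Strategies are randomized and must succeed on every input with probability tending to~$1$. The optimal approximation factor for the largest attainable H-index is then $(1+o(1))\sqrt{\frac12\ln n}$ with one trial and $(1+o(1))\sqrt{\frac12\ln\ln n}$ with two. The pattern stops there: three trials achieve a constant factor, while $o(n/\log n)$ trials cannot achieve the factor $4/3$.
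\end{abstract}

\section{Introduction}

The \emph{H-index} of a researcher, due to Hirsch~\cite{Hir05}, is the largest $h$ such that $h$ of her articles have at least $h$ citations each. Google Scholar lets her \emph{merge} several articles into one, and this can raise the index. De Keijzer and Apt~\cite{KA13} studied the operation under the assumption that the citation counts of merged articles add up. They proved that an improving set of merges, if there is one, can be found in polynomial time, and that reaching a prescribed H-index is strongly $\mathsf{NP}$-complete. They concluded that something more resistant to manipulation is needed.

Their work has been extended in several directions. Van Bevern et al.~\cite{BKNSW16} considered other ways to count the citations of a merged article and restrictions on the permitted merges. Pavlou and Elkind~\cite{PE16} and Yang~\cite{Yan24} considered other indices. In all these papers the manipulator has the citation data in front of her. The hardness result of~\cite{KA13} then offers little protection: the problem is essentially bin covering, which has an asymptotic approximation scheme~\cite{CJK01}.

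Voting theory knows a second line of defence, which is to withhold information. Conitzer, Walsh and Xia~\cite{CWX11} and Dey, Misra and Narahari~\cite{DMN16} showed that this can protect voting rules that are otherwise easy to manipulate. In this note we examine the same defence for the H-index. Imagine a service that displays the H-index of your current list of articles and no citation counts. (This reverses the setting of Assadi and Nguyen~\cite{AN22}, who estimate the H-index by reading a few of the counts.)

The missing information matters. Suppose that you have $100$ articles. If each is cited once, you should form ten groups of ten, which gives H-index $10$. If each is cited $25$ times, you should form fifty pairs, which gives H-index $50$. Either choice loses a factor of $5$ in the other situation. So we ask the following.

\begin{itemize}
\item How close to the largest attainable H-index can you get by merging blindly?
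\item How much does it help to look at the resulting H-index, undo the merges and try again?
\end{itemize}

To our knowledge neither question has been studied before. We give lower bounds and strategies that match, including the leading constant, for one and for two trials, and we show that three trials come within a constant factor of the optimum.

\section{Three results}

The articles are numbered $1,\dots,n$. A \emph{profile} is a vector $x\in\mathbb{N}_{>0}^n$ of citation counts. Merging a set $T$ of articles produces an article with $x(T)=\sum_{i\in T}x_i$ citations. For a partition $\cT$ of the articles, let $v(\cT,x)$ be the largest $h$ such that at least $h$ parts $T\in\cT$ satisfy $x(T)\ge h$. Put
\[
\opt(x)=\max_{\cT}v(\cT,x).
\]
This is the model of~\cite{KA13}. Since the counts are positive, $\lfloor\sqrt n\rfloor\le\opt(x)\le n$.

\paragraph{Strategies} In a \emph{trial} the researcher names a partition $\cT$ of the original articles and is told $v(\cT,x)$. A \emph{$q$-trial strategy} is given only $n$ and performs $q$ trials. It may use randomness and the earlier answers, and its running time is not restricted.

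\paragraph{Loss} A strategy has \emph{loss} $R=R(n)$ if
\[
\inf_{x\in\mathbb{N}_{>0}^n}\Pr\bigl[\text{some trial has } v(\cT,x)\ge\opt(x)/R\bigr]\longrightarrow1
\qquad(n\to\infty).
\]

The following results are proved in Section~\ref{sect:proofs}. In the first two, $\delta\in(0,1)$ is an arbitrary constant.

\begin{theorem}\label{thm:one}
There is a $1$-trial strategy with loss $(1+o(1))\sqrt{\frac12\ln n}$. There is none with loss $(1-\delta)\sqrt{\frac12\ln n}$.
\end{theorem}

\begin{theorem}\label{thm:two}
There is a $2$-trial strategy with loss $(1+o(1))\sqrt{\frac12\ln\ln n}$. There is none with loss $(1-\delta)\sqrt{\frac12\ln\ln n}$.
\end{theorem}

One might now expect each further trial to add one logarithm, so that a constant loss would take about $\log^*n$ trials. This is not what happens.

\begin{theorem}\label{thm:three}
There is a $3$-trial strategy with loss $76$. No strategy with $o(n/\log n)$ trials has loss $4/3$.
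\end{theorem}

We have not tried to optimize the constants $76$ and $4/3$. The lower bound of Theorem~\ref{thm:one} uses only profiles whose counts are all equal, so it also holds if the articles are listed in order of their citation counts.

By Theorem~\ref{thm:one}, a random partition that ignores the input improves the H-index, with probability tending to $1$, whenever a factor of $\sqrt{\ln n}$ can be gained. Some such margin is needed. Let $n=2h+1$, let $h$ randomly placed articles have $h+1$ citations, and let the others have one. The H-index is $h$ and there are $(h+1)^2$ citations in all, so the only improvement is to merge precisely the articles cited once. A deterministic $q$-trial strategy can name at most $(n+1)^q$ partitions over all its runs, and so finds this one with probability at most $(n+1)^q/\binom nh$. Hence the exact improvement problem of~\cite{KA13} requires $\Omega(n/\log n)$ trials.

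Van Bevern et al.~\cite{BKNSW16} observed that Google Scholar counted the \emph{union} of the citing articles. Our lower bounds hold for this count, as the sum is a special case. Lemma~\ref{lem:blind} below holds for it too, with the same proof. On inputs whose optimum is at least $\ln^2n$, it yields loss $(1+o(1))\sqrt{\ln n}$ with one trial and $(1+o(1))\sqrt{\frac12\ln\ln n}$ with two. Our $3$-trial strategy relies on additivity, and we do not know whether a bounded number of trials achieves a bounded loss for the union.

In the additive model, then, hiding the citation counts is an obstacle to exact manipulation, but costs a manipulator with three trials only a constant factor.

\section{Proofs of the theorems}\label{sect:proofs}

Let $p_1,p_2,\dots$ be nonnegative numbers with sum at most $1$. The \emph{scattering} with these probabilities is the random partition in which each article, independently, joins part $T_j$ with probability $p_j$ and stays unmerged with the remaining probability. Empty parts are discarded.

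Fix a property of sets that is preserved under taking supersets and fails for the empty set. If $X$ is the number of $j$, in some fixed range, for which $T_j$ has the property, then
\begin{equation}\label{eq:var}
\operatorname{Var}X\le\E X .
\end{equation}
Indeed, let $i\ne j$. Given $T_i$, each article outside $T_i$ lies in $T_j$ independently with probability $p_j/(1-p_i)$. So the conditional probability that $T_j$ has the property is a nonincreasing function of $T_i$. By Harris's inequality~\cite{Har60}, a nondecreasing and a nonincreasing function of independent bits have nonpositive covariance. This gives~\eqref{eq:var}.

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:one}}.
All three strategies rest on the following lemma. The $j$th part gets a size proportional to $1/j$, so that every scale receives the same share of the articles. Sharing equally among scales is a familiar device, used for instance in~\cite{LSZ93}.

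\begin{lemma}\label{lem:blind}
Let $1\le K_1\le K_2$, $\Lambda=\ln(K_2/K_1)$ and $\rho=1/(16+\sqrt\Lambda)$. There is a scattering $\cT$, with probabilities depending only on $K_1$ and $K_2$, such that for every profile $x$ with $k=\opt(x)\in[K_1,K_2]$,
\[
\Pr\bigl[v(\cT,x)\ge(1-3\sqrt\rho)\,\rho k\bigr]\ge1-\frac{4}{\rho^2k}.
\]
\end{lemma}

\noindent
\emph{Proof}. Put $\varepsilon=\sqrt\rho\le\frac14$ and
\[
t_0=\varepsilon/K_2,\qquad t_1=\varepsilon/k,\qquad t_2=\varepsilon/K_1,
\]
so that $t_0\le t_1\le t_2\le\frac14$. We use the probabilities
\[
p_j=\max\{t_0,\ \min\{\rho^2/j,\ t_2\}\},\qquad 1\le j\le\rho/t_0 .
\]
Let $N(t)$ be the number of $j$ with $p_j>t$. Then $N(t)=\lfloor\rho/t_0\rfloor$ for $t<t_0$, we have $\rho^2/t-1\le N(t)\le\rho^2/t$ for $t_0\le t<t_2$, and $N(t)=0$ for $t\ge t_2$. Hence
\[
\sum_jp_j=\int_0^\infty N(t)\,dt\le\rho+\rho^2\Lambda\le\rho(1+\sqrt\Lambda)\le1,
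\]
and the scattering is well defined.

Let $\varphi(T)=\min\{x(T),k\}$. This function is monotone and submodular, $\varphi(\varnothing)=0$, and there are $k$ disjoint sets $S_1,\dots,S_k$ with $\varphi(S_\ell)=k$. Give the articles independent uniform labels $U_i\in[0,1]$, and put $A_t=\{i\mid U_i<t\}$. As $A_t$ is left-continuous in $t$, there is a largest $\sigma\in[0,1]$ with $\varphi(A_\sigma)<\rho k$. Let $X$ be the number of $j$ with $x(T_j)\ge\rho k$. Since $T_j$ is distributed as $A_{p_j}$,
\[
\E X=\sum_j\Pr[\sigma<p_j]=\E N(\sigma).
\]
We estimate this through two properties of the process $\Phi_t=\varphi(A_t)/t$.

\begin{enumerate}
\item $\E\Phi_{t_1}\ge(1-\varepsilon)k^2$.

This is the usual continuous greedy calculation~\cite{Von08}. Let $F(t)=\E\varphi(A_t)$. By monotonicity and submodularity,
\begin{align*}
F'(t)&=\sum_i\E\bigl[\varphi(A_t\cup\{i\})-\varphi(A_t\setminus\{i\})\bigr]\\
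&\ge\sum_{\ell=1}^k\E\bigl[\varphi(A_t\cup S_\ell)-\varphi(A_t)\bigr]=k(k-F(t)).
\end{align*}
So $F(t_1)\ge k(1-e^{-\varepsilon})\ge(1-\varepsilon)\varepsilon k=(1-\varepsilon)k^2t_1$.

\item When $t$ runs downwards from $t_1$ to $t_0$, the process $\Phi_t$ is a submartingale.

Let $s<t$. Given all $A_r$ with $r\ge t$, the set $A_s$ retains each element of $A_t$ independently with probability $s/t$. Write $\varphi(A_t)$ as the sum of the marginal contributions of its elements in a fixed order. The contribution of a retained element can only grow when others are removed. So the conditional expectation of $\varphi(A_s)$ is at least $(s/t)\varphi(A_t)$. (This is the sampling inequality of~\cite{FMV11}.)
\end{enumerate}

As in the backward martingale proof of the ballot theorem, we stop the process as soon as $\varphi(A_t)<\rho k$, and at $t_0$ at the latest. The stopping time is $\tau=\max\{t_0,\min\{\sigma,t_1\}\}$. The process is bounded and is right-continuous in reversed time, so optional stopping gives $\E\Phi_\tau\ge(1-\varepsilon)k^2$. On the other hand,
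\[
\frac\rho k\,\Phi_\tau\le
\begin{cases}
\rho/t_0&\text{if }\sigma<t_0,\\
\rho^2/\sigma&\text{if }t_0\le\sigma<t_1,\\
\rho^2/t_1=\varepsilon\rho k&\text{if }\sigma\ge t_1.
\end{cases}
\]
In each case the bound is at most $N(\sigma)+1+\varepsilon\rho k$. Therefore $\E X\ge(1-2\varepsilon)\rho k-1$.

We may assume that $\rho^2k\ge4$, as otherwise there is nothing to prove. Then $\varepsilon\rho k\ge2$. So with $b=(1-3\varepsilon)\rho k$ we have $\E X\ge b+\varepsilon\rho k/2$. The function $\mu/(\mu-b)^2$ decreases for $\mu>b$, so~\eqref{eq:var} and Chebyshev's inequality give
\[
\Pr[X<b]\le\frac{\E X}{(\E X-b)^2}\le\frac{\rho k}{(\varepsilon\rho k/2)^2}=\frac4{\rho^2k}.
\]
Finally, $X\ge b$ implies $v(\cT,x)\ge b$. \HB

The strategy of Theorem~\ref{thm:one} is obtained by taking $K_1=\lfloor\sqrt n\rfloor$ and $K_2=n$. It fails with probability $O(\ln n/\sqrt n)$.

For the lower bound, write $v_c(\cT)$ for the H-index of $\cT$ on the profile $(c,\dots,c)$. By \emph{drawing $c$ from $[C,C']$} we mean choosing an integer $c$ in this interval with probability proportional to $1/(c+1)$.

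\begin{lemma}\label{lem:area}
Let $C\ge1$ and $C'>3C$, and draw $c$ from $[C,C']$. Then every partition $\cT$ satisfies
\[
\E\,\frac{v_c(\cT)^2}{nc}\le\frac{2}{\ln(C'/(3C))}.
\]
\end{lemma}

\noindent
\emph{Proof}. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the sizes of the parts. The union of the rectangles $[j-1,j]\times[0,\lambda_j]$ has area $n$. If $v_c(\cT)=y$, then $\lambda_y\ge y/c$, so this union contains the triangle with vertices
\[
(0,0),\qquad(y,\ y/(c+1)),\qquad(y,\ y/c).
\]
The triangles for different $c$ have disjoint interiors. Adding their areas, we get
\[
\sum_{c\ge1}\frac{v_c(\cT)^2}{2c(c+1)}\le n.
\]
It remains to note that the sum of $1/(c+1)$ over the integers in $[C,C']$ is at least $\ln(C'/(3C))$. \HB

By forming parts of size $\lceil\sqrt{n/c}\,\rceil$ we see that
\begin{equation}\label{eq:opt}
\opt(x)\ge(1-o(1))\sqrt{nc}\qquad\text{if all }x_i\ge c\text{ and }c=o(n).
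\end{equation}
Now draw $c$ from $[1,n/\ln n]$. If a $1$-trial strategy has loss $R$, then by~\eqref{eq:opt} its random partition satisfies $\E[v_c(\cT)^2/(nc)]\ge(1-o(1))/R^2$. By Lemma~\ref{lem:area} this expectation is at most $(2+o(1))/\ln n$. Hence $R^2\ge(\frac12-o(1))\ln n$. \HB

\noindent
\textbf{Proof of Theorem~\ref{thm:two}}.
Write $L=\ln n$. For the upper bound, perform the trial of Theorem~\ref{thm:one}. With probability $1-o(1)$ its answer $y$ satisfies $y\le\opt(x)\le y\sqrt L$. Then apply Lemma~\ref{lem:blind} with $K_1=y$ and $K_2=y\sqrt L$, so that $\Lambda=\frac12\ln L$.

For the lower bound we hide the number $c$ from the first trial. If this trial has few parts, its answer is simply the number of parts. If it has many, we add citations to a few random articles. These additions will govern the first answer while being of little use in the second trial.

It suffices to exclude the loss $R$ given by $R^2=\frac12(1-\delta)\ln L$. Fix an integer $m\ge12/\delta$ and put $\gamma=1/m$. We define two distributions on profiles, and show that every deterministic $2$-trial strategy misses $\opt(x)/R$ with probability at least $\delta/(2m+2)-o(1)$ on one of them. All $o(1)$ terms are uniform in the strategy. By averaging over the even mixture of the two distributions (Yao's principle), every randomized strategy then fails on some profile with probability at least $\delta/(4m+4)-o(1)$, as required.

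Say that a partition $\cT$ \emph{suits} $c$ if $v_c(\cT)^2\ge(1-\gamma)nc/R^2$. If $c$ is drawn from $[C,C']$, where $C\ge1$ and $C'/C\ge L^{1-5\gamma}$, then Lemma~\ref{lem:area} and Markov's inequality give, for each fixed $\cT$,
\begin{equation}\label{eq:suit}
\Pr[\cT\text{ suits }c]\le\frac{1-\delta}{(1-\gamma)(1-5\gamma)}+o(1)\le1-\frac\delta2+o(1).
\end{equation}

\paragraph{The first distribution} Draw $c$ from $[n/L,\ n/L^\gamma]$ and let $x=(c,\dots,c)$.

\paragraph{The second distribution} Choose $g$ uniformly among the numbers $L^3,L^6,L^9,\dots$ that are at most $n^{1/4}$. Independently, choose $\alpha$ uniformly among the $m+1$ numbers $1,L^{-\gamma},L^{-2\gamma},\dots,L^{-1}$. Put
\[
\beta=\frac{L^{2\gamma-1}}{g},\qquad a=\lceil2\alpha\beta n\rceil,\qquad
C=L^{5\gamma-2}\,\frac{\alpha n}{g^2},\qquad C'=L^{-1}\,\frac{\alpha n}{g^2}.
\]
For large $n$ we have $C\ge1$, $C'\le n/L$ and $C'/C=L^{1-5\gamma}$. Also
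\begin{equation}\label{eq:small}
\alpha\beta^2n^2=L^{-\gamma}nC.
\end{equation}
Independently of each other, draw $c$ from $[C,C']$, choose $\theta$ uniformly in $[0,\beta]$, and give each article a clock that rings after an exponential time with mean $1$. An article is \emph{marked} if its clock rings by time $\theta$. Marked articles have $c+a$ citations and the others have $c$.

\medskip
Fix a deterministic strategy. Let $\cT_1$ be its first partition, and let $\cT_2(t)$ be its second partition after the answer $t$.

Suppose first that $\cT_1$ has $J\le n/L$ parts, and use the first distribution. As $c\ge J$, the first answer is always $J$. By~\eqref{eq:opt} we have $\opt(x)\ge(1-o(1))n/\sqrt L$, so the first trial fails. For large $n$, again by~\eqref{eq:opt}, the second trial succeeds only if the fixed partition $\cT_2(J)$ suits $c$. By~\eqref{eq:suit} the strategy fails with probability at least $\delta/2-o(1)$.

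From now on suppose that $\cT_1$ has more than $n/L$ parts, and use the second distribution. We proceed in four steps.

\begin{enumerate}
\item \emph{With probability at least $1/(m+1)-o(1)$, the parameters $g$ and $\alpha$ fit $\cT_1$.}

Let $M(s)$ be the number of articles that lie in parts of $\cT_1$ of size at most $s$. By \emph{fit} we mean that
\begin{equation}\label{eq:fit}
M(L^3g)\le(1+L^{\gamma-1})M(g)\qquad\text{and}\qquad L^{-\gamma}\alpha n<M(g)\le\alpha n .
\end{equation}
Fewer than $n/(2L)$ parts have size above $2L$, so $M(L^3)\ge n/(2L)$. Hence the product of the ratios $M(L^3g)/M(g)$ over all values of $g$ is at most $2L$. The first condition thus fails for only $O(L^{1-\gamma}\ln L)$ of the $\Theta(L/\ln L)$ values of $g$. Since $L^{-1-\gamma}n<M(g)\le n$ for large $n$, for each $g$ some value of $\alpha$ satisfies the second condition.

In the remaining steps we condition on $g$ and $\alpha$ that fit. Put
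\[
M=M(g),\qquad Y=\beta M,\qquad\eta=2L^{-\gamma}.
\]
Then $Y\ge n^{3/4}/(2L^2)$ and $a\ge2Y$. By~\eqref{eq:small}, $Y^2\le L^{-\gamma}nc$.

\item \emph{Without the marks the first answer would be small: $v_c(\cT_1)\le\eta Y$.}

Call a part of $\cT_1$ \emph{small} if its size is at most $g$, and \emph{large} otherwise. By~\eqref{eq:fit} and $n\le2LM$, the number of large parts is at most
\[
\frac{L^{\gamma-1}M}{g}+\frac{n}{L^3g}\le\frac{2L^{\gamma-1}M}{g}=\eta Y.
\]
Without marks, a small part has at most $cg\le\alpha n/(Lg)\le L^{\gamma-1}M/g\le\eta Y$ citations. The claim follows.

\item \emph{There is an event $G$ of probability $1-o(1)$ on which the first answer is at most $(1+3\eta)Y$, and such that for all $c$ and $t$,}
\begin{equation}\label{eq:flat}
\Pr[G\text{ and }v(\cT_1,x)=t\mid c]\le(1+o(1))/Y .
\end{equation}

A part is \emph{hit} when the first of its clocks rings. Let $\omega$ be the order in which the parts of $\cT_1$ are eventually hit, and let $Z$ be the number of parts hit by time $\theta$. Given $\omega$, the time during which exactly $z$ parts have been hit is exponential, and its rate is the total size of the remaining parts. For $z\le2Y$ this rate is at least $M-zg\ge(1-2L^{2\gamma-1})M$. As $\theta$ is uniform in $[0,\beta]$,
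\begin{equation}\label{eq:Z}
\Pr[Z=z\mid c,\omega]\le\frac{1}{\beta(M-zg)}\le\frac{1+o(1)}{Y}\qquad(z\le2Y).
\end{equation}

Given $c$ and $\omega$, let $y(z)$ be the H-index that $\cT_1$ would have if the first $z$ parts in $\omega$ had infinitely many citations and every other part $T$ had $c|T|$. Then $y(z)\ge z$ and $y(z)-y(z-1)\in\{0,1\}$, and $y(0)\le\eta Y$ by Step~2. Call $z\ge1$ a \emph{repeat} if $y(z)=y(z-1)$. The nonnegative quantity $y(z)-z$ never increases, and it drops at each repeat. So $y(z)\le z+\eta Y$ and there are at most $\eta Y$ repeats. On the numbers that are not repeats, $y$ is injective.

Let $G$ be the event that $Z\le(1+2\eta)Y$ and $Z$ is not a repeat. The number of marked articles in small parts is dominated by a binomial variable with parameters $M$ and $\beta$. By Chebyshev's inequality it is at most $(1+\eta)Y$ with probability $1-o(1)$. There are at most $\eta Y$ large parts, so in that case $Z\le(1+2\eta)Y$. By~\eqref{eq:Z}, the repeats in this range have total probability $O(\eta)$. Hence $\Pr[G]=1-o(1)$.

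On $G$ we have $y(Z)\le(1+3\eta)Y\le a$. Every part hit by time $\theta$ has at least $a$ citations, so the first answer is exactly $y(Z)$. Now~\eqref{eq:flat} follows from~\eqref{eq:Z} and the injectivity of $y$.

\item \emph{With probability at least $\delta/2-o(1)$, both trials fail.}

By~\eqref{eq:flat} and~\eqref{eq:suit}, the probability that $G$ holds and the second partition suits $c$ is at most
\[
\sum_{1\le t\le(1+3\eta)Y}\frac{1+o(1)}{Y}\,\Pr[\cT_2(t)\text{ suits }c]\le1-\frac\delta2+o(1).
\]
Let $Q$ be the total number of citations added by the marks. By~\eqref{eq:small}, $\E Q\le a\beta n\le3L^{-\gamma}nC$, so $Q\le L^{-\gamma/2}nc$ with probability $1-o(1)$. Thus, with probability at least $\delta/2-o(1)$, the event $G$ holds, $Q\le L^{-\gamma/2}nc$, and the second partition $\cT_2$ does not suit $c$. Suppose that all this happens.

The first answer is at most $2Y=o(\sqrt{nc}/R)$. At most $\sqrt Q$ parts of $\cT_2$ receive more than $\sqrt Q$ added citations, so
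\[
v(\cT_2,x)\le v_c(\cT_2)+\sqrt Q\le\bigl(\sqrt{1-\gamma}+o(1)\bigr)\sqrt{nc}/R .
\]
By~\eqref{eq:opt}, both answers are below $\opt(x)/R$ for large $n$.
\end{enumerate}

Steps 1 and 4 give the failure probability $\delta/(2m+2)-o(1)$ that we announced. \HB

\noindent
\textbf{Proof of Theorem~\ref{thm:three}}.
The first two trials will determine $k=\opt(x)$ up to a constant factor. In the first trial we merge nothing and learn the original H-index $h\ge1$. Fix $h$ most cited articles and call the others \emph{ordinary}. Each ordinary article has at most $h$ citations. Let $W$ be their total number of citations, and put $K=\max\{h,\sqrt W\}$. Then
\begin{equation}\label{eq:K}
K/4\le k\le2K .
\end{equation}
Indeed, in an optimal partition at least $k-h$ parts with $k$ or more citations consist of ordinary articles. So $k(k-h)\le W$, and $k\le h+\sqrt W$. If $\sqrt W<4h$, then $k\ge h\ge K/4$. Otherwise let $s=\lfloor\sqrt W/2\rfloor\ge\sqrt W/4\ge h$. Fill parts one by one with ordinary articles, closing each part when it reaches $s$ citations. A closed part has fewer than $2s$ citations, so more than $(W-s)/(2s)\ge s$ parts get closed. Hence $k\ge s\ge K/4$.

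The second trial is the scattering with
\[
p_j=\frac{h}{(h+j-1)(h+j)}\qquad(j\ge1),
\]
for which $\sum_{j>r}p_j=h/(h+r)$. Let $y$ be the larger of the first two answers, and put $u=\max\{h,(hW)^{1/3}\}$. Then $u^3/h=K^2$. Moreover $u\ge(n/2)^{1/3}$, because $W\ge n-h$. Let $w_j$ be the number of citations of the ordinary articles in $T_j$. We have $\E w_j=p_jW$ and $\operatorname{Var}w_j\le h\,\E w_j$. Each of the following statements holds with probability $1-O(1/u)$.

\begin{enumerate}
\item $y\le8u$.

Let $r=\lceil u\rceil$, and let $X$ count the $j>r$ with $w_j\ge4r$. By Markov's inequality, $\E X\le hW/(4r^2)\le r/4$. By~\eqref{eq:var} and Chebyshev's inequality, $X<2r$ with probability $1-O(1/u)$. Any other part with at least $4r$ citations has index at most $r$ or contains one of the $h\le r$ articles that are not ordinary. So fewer than $4r$ parts have at least $4r$ citations, and $y<4r\le8u$.

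\item $y\ge u/12$.

This is clear if $u\le12h$. Otherwise $u^3=hW$, and $t=\lfloor u/6\rfloor$ satisfies $t\ge u/12>h$. For $j\le4t$ we have $\E w_j\ge hW/(5t)^2>8t$, so
\[
\Pr[w_j<t]\le\frac{t\,\E w_j}{(\frac78\E w_j)^2}<\frac12 .
\]
The number of $j\le4t$ with $w_j\ge t$ therefore has mean at least $2t$, and by~\eqref{eq:var} its variance is at most $4t$. So it is at least $t$ with probability $1-O(1/u)$, and then $y\ge t$.
\end{enumerate}

The strategy now computes $\widehat K=\sqrt{y^3/h}$, which equals $(y/u)^{3/2}K$. If both statements hold, then $K/42\le\widehat K\le23K$, and~\eqref{eq:K} gives $\widehat K/92\le k\le84\widehat K$. The third trial applies Lemma~\ref{lem:blind} with $K_1=\max\{1,\widehat K/92\}$ and $K_2=84\widehat K$. Here $\Lambda<9$, so $\frac1{19}\le\rho\le\frac1{16}$ and $(1-3\sqrt\rho)\rho\ge\frac1{76}$. As $k\ge\lfloor\sqrt n\rfloor$, the strategy has loss $76$.

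For the lower bound, put $k_0=\lfloor0.00497\,n\rfloor$. Make each article \emph{heavy} independently with probability $1-e^{-1/100}>0.00995$. Heavy articles have $\lceil k_0/2\rceil$ citations and the others have one. With probability $1-o(1)$ there are at least $2k_0$ heavy articles, and pairing them shows that $\opt(x)\ge k_0$.

Fix a partition $\cT$. A part with at least $3k_0/4$ citations and at most one heavy article has size at least $k_0/4-1$, so there are only $O(1)$ such parts. Hence, for large $n$, the inequality $v(\cT,x)\ge3k_0/4$ requires at least $0.0037\,n$ parts with two or more heavy articles. In a part of size $s$, the number of heavy articles is dominated by a Poisson variable with mean $s/100$. So it is at least $2$ with probability at most
\[
\int_0^{s/100}\lambda e^{-\lambda}\,d\lambda\le\frac{s}{100e}<0.00368\,s .
\]
The parts are independent and their sizes add up to $n$. By Hoeffding's inequality, $\Pr[v(\cT,x)\ge3k_0/4]\le e^{-\Omega(n)}$, uniformly in $\cT$.

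A deterministic strategy with $q=o(n/\log n)$ trials can name at most $(n+1)^q=e^{o(n)}$ partitions over all its runs. By the union bound, it reaches $\frac34\opt(x)$ with probability $o(1)$. Averaging extends this to randomized strategies. \HB

\end{document}
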